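# Blackwell approachability with partial monitoring: optimal convergence rates with small memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite game with partial monitoring, an approachable polytope can be approached at the optimal rate $T^{-1/3}$ by a strategy that stores a fixed number of running sums. The rate is $T^{-1/2}$ when signals are outcome-dependent. We show that this does not extend to general convex sets, and we determine the exponents that replace these two. Every approachable closed convex set can be approached with polylogarithmic memory at rate $T^{-1/5+o(1)}$, or $T^{-1/4+o(1)}$ with outcome-dependent signals. In the worst case over games, neither exponent can be improved with $T^{o(1)}$ bits, even with private randomization and unlimited computation. The exponents $1/3$ and $1/2$ remain achievable, but require polynomially many bits.

## 1. Introduction

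Blackwell's strategy [Bla56] brings the average of vector payoffs to any approachable convex set at the optimal rate, and it remembers nothing except that average. Under partial monitoring, the decision maker sees only random signals and does not know his average payoff. Much of the work on this model has aimed at recovering both features of Blackwell's strategy: the optimal rate and a small state. This has been done for polytopes. We prove that the two features are incompatible for general convex sets, and we find the price of a small state.

### 1.1. Previous work

Perchet [Per11] characterized the approachable convex sets. His strategy relies on calibration, and its rate and memory both deteriorate with the dimension. Mannor, Perchet and Stoltz [MPS11, MPS14] obtained the rate $T^{-1/5}$ with constant per-step complexity for polytopes and for a special class of games. Their treatment of general convex sets in general games is not efficient [MPS11, Section 7]. Kwon and Perchet [KP17] reached the optimal rates $T^{-1/3}$ and $T^{-1/2}$ for polytopes. Their strategy stores one vector of fixed dimension, for which $O(\log T)$ bits suffice. That dimension depends on the polytope and is not controlled when a curved set is approximated.

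Under full monitoring, bounded memory was studied by Lehrer and Solan [LS09]. Memory lower bounds are also known for prediction with many experts [SWXZ22, PZ23, PR23] and for large learning problems [Raz17, GRT18, GKLR21]. Those bounds concern problems whose size grows. Here the game and the target are fixed, and only the horizon grows.

### 1.2. Main contributions

The table gives the best exponent $\alpha$ for which a rate $T^{-\alpha+o(1)}$ can be guaranteed in all finite games.

| Targets and memory | General signals | Outcome-dependent signals |
|---|---|---|
| Polytopes, $O(\log T)$ bits [KP17] | $1/3$ | $1/2$ |
| Convex sets, unrestricted memory (Section 8.1) | $1/3$ | $1/2$ |
| **Convex sets, polylogarithmic or $T^{o(1)}$ bits** | $\mathbf{1/5}$ | $\mathbf{1/4}$ |

The last line is our main result. Its lower bounds come from a time–memory trade-off. For each $\eta>0$, there are a fixed game and a fixed target for which reaching distance $\varepsilon$ with $m\leqslant\varepsilon^{\eta-1}$ bits requires
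$$Tm^2\geqslant\varepsilon^{\eta-5}.$$
With outcome-dependent signals, the bound is $Tm^2\geqslant\varepsilon^{\eta-4}$.

### 1.3. Outline

Sections 2 and 3 describe the model. Section 4 proves the lower bound. The strategy is built in Section 5 and analyzed in Section 6. Section 7 adapts both bounds to outcome-dependent signals. Technical proofs are in Appendix A.

### 1.4. Notation

We write $|\cdot|$ for the Euclidean norm, also for tuples of vectors, and $\mathbf d_2$ for the Euclidean distance. The vector of ones is $\mathbf 1$. Products $w\odot v$ and quotients $v/w$ are coordinatewise. The letters $C$ and $c$ denote positive constants that depend only on the game and may change from line to line. The notation of Section 4 is independent of that of Sections 5 and 6.

## 2. The game

### 2.1. Ingredients

The decision maker and Nature have finite action sets $\mathcal I$ and $\mathcal J$, and $\mathcal S$ is a finite set of signals. The payoff function $\mathbf g:\mathcal I\times\mathcal J\to\mathbb R^d$ and the signal law $\mathbf s:\mathcal I\times\mathcal J\to\Delta(\mathcal S)$ are known. Both are extended bilinearly to mixed actions. Signals are *outcome-dependent* if $\mathbf s(i,j)$ does not depend on $i$.

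### 2.2. The play

At stage $t$, the players choose $i_t$ and $j_t$ simultaneously, and the decision maker observes only $s_t\sim\mathbf s(i_t,j_t)$. Nature may randomize, and she observes past actions and signals. Let $\bar g_T=\frac1T\sum_{t\leqslant T}\mathbf g(i_t,j_t)$.

**Definition 2.1.** A strategy for horizon $T$ *uses $m$ bits* if it has at most $2^m$ states. At stage $t$ it draws $i_t$ from a law depending on $T$, $t$ and the current state. It then draws the next state from a law depending on the same data and on $(i_t,s_t)$.

Thus the clock, fresh randomness and computation within a stage are free. A random variable used to choose $i_t$ may also be used in the update, since it can be redrawn from its conditional law given the state and $i_t$. In our lower bounds, Nature does not see the state. Our upper bounds hold even if she does.

### 2.3. Flags

The flag of $y\in\Delta(\mathcal J)$ is $\mathbf f(y)=(\mathbf s(i,y))_{i\in\mathcal I}$. The flags form a polytope $\mathcal F\subset\mathbb R^{\mathcal S\times\mathcal I}$.

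## 3. Approachability

A strategy *guarantees $\varepsilon$ at horizon $T$* for a closed convex set $\mathcal C$ if $\mathbb E[\mathbf d_2(\bar g_T,\mathcal C)]\leqslant\varepsilon$ against every strategy of Nature. The set is *approachable* if some strategy has guarantees that tend to zero. We use two known facts.

**Proposition 3.1** ([Per11]). *A closed convex set $\mathcal C$ is approachable if and only if every $f\in\mathcal F$ has a response, that is, an $x\in\Delta(\mathcal I)$ such that $\mathbf g(x,y)\in\mathcal C$ for all $y\in\mathbf f^{-1}(f)$.*

**Proposition 3.2** ([RZ96]; see [KP17, Lemma 5.2]). *The polytope $\mathcal F$ is a finite union of simplices on each of which the set-valued map $\mathbf f^{-1}$ is affine for Minkowski addition.*

## 4. The lower bound

**Theorem 4.1.** *For every $\eta>0$, there exist a finite game, an approachable compact convex set and $\varepsilon_0>0$ with the following property. If $\varepsilon\leqslant\varepsilon_0$, $1\leqslant m\leqslant\varepsilon^{\eta-1}$, and a strategy with $m$ bits guarantees $\varepsilon$ at horizon $T$, then*
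$$Tm^2\geqslant\varepsilon^{\eta-5}.$$

The target will force the decision maker to follow almost $\varepsilon^{-2}$ successive random contexts. In each context, he must guess the sign of a coin's bias, which is of order roughly $\varepsilon$. The biases follow a hidden pattern that he cannot learn with little memory. He must therefore see about $\varepsilon^{-2}$ tosses per context, and he can afford to look at only a fraction $\varepsilon$ of them.

Fix an integer $D\geqslant3$ and let $N=40D$. The game and the target depend only on $D$. For a large integer $\nu$, put
$$q=2^\nu,\qquad\theta=q^{-1/D},\qquad\lambda=\theta/24,\qquad b=24q/\theta,\qquad w=q^{-1/4}.$$

### 4.1. Odometers

The first tool represents a long linear order in bounded dimension, with a margin that decays slowly.

**Lemma 4.2.** *There is $d_0$, depending only on $D$, such that for all large $\nu$ the unit ball of $\mathbb R^{d_0}$ contains vectors $A(e),B(e)$, $e\in\{0,\dots,q-1\}$, with*
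$$\langle A(e),B(e)\rangle=0,\qquad\operatorname{sign}(e'-e)\,\langle A(e'),B(e)\rangle\geqslant\theta\quad(e'\neq e).$$

Extend $A$ to $[0,q-1]$ by linear interpolation. For real $v$ and integer $e$, the number $\langle A(v),B(e)\rangle$ has the sign of $v-e$, and
$$\theta\min(|v-e|,1)\leqslant|\langle A(v),B(e)\rangle|\leqslant\min(|v-e|,1).\tag{1}$$

Call $v\in[0,q-1]^D$ a *position* if the following hold whenever $\ell'<\ell$:

- if the fractional part of $v_{\ell'}$ lies in $(0,1/3)$, then $v_\ell=q-1$;
- if it lies in $(2/3,1)$, then $v_\ell=0$.

A continuous path of positions joins $0$ to $(q-1)\mathbf 1$. To see this, argue by induction on $D$. With $v_1$ an integer, run the path for the other coordinates. Then add $1/2$ to $v_1$, run that path backwards, add $1/2$ again, and repeat.

Put $\tau(v)=\sum_\ell b^{-\ell}v_\ell$ and $\tau_{\max}=\tau((q-1)\mathbf 1)\leqslant1$.

### 4.2. The game and the target set

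An action of the decision maker is a vector $X$ with entries $\pm1$. It consists of:

- blocks $X_{a\ell}$ and $X_{a\ell\ell'}$ of size $d_0$, for $a\leqslant N$ and $\ell,\ell'\leqslant D$;
- an entry $X_\mu$ for each monomial $\mu$ of degree one or two in $N$ variables;
- three entries $X_{\rm sign}$, $X_{\rm scale}$ and $X_{\rm look}$.

An action of Nature consists of:

- a vector $Y$ with entries $\pm1$, made of blocks $Y_{a\ell}$ of size $d_0$ and an entry $Y_{\rm scale}$;
- an index $\kappa\in\{\varnothing,0,\dots,N\}$;
- a hidden bit.

The *coin* equals $(-1)^\kappa$ if $\kappa\neq\varnothing$, and is a fair sign otherwise. The signal always shows $Y$. It also shows the coin if $X_{\rm look}=1$. In particular, the flag determines the mean $\bar Y$ of $Y$ and the mean of the coin.

The *features* of positions $v_1,\dots,v_N$ are
$$X_{a\ell}=A(v_{a\ell}),\qquad X_{a\ell\ell'}=\frac{v_{a\ell'}}qA(v_{a\ell}),\qquad X_\mu=\mu\Big(\frac{v_{1D}}q,\dots,\frac{v_{ND}}q\Big).$$

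For each flag $f$, define a mixed action $\mathbf x(f)$ with independent entries by specifying their means. The mean of $X_{\rm look}$ is $-1$, that of $X_{\rm scale}$ is $\bar Y_{\rm scale}$, and that of $X_{\rm sign}$ is the sign of the coin's mean.

For the other entries, consider the disjoint windows $|\bar Y_{\rm scale}-1/\nu|<1/(4\nu^2)$, over the $\nu$ covered by Lemma 4.2. Outside these windows, the remaining means are zero. In window $\nu$, they are the features of positions $v_1,\dots,v_N$ such that
$$(\tau(v_a)-\tau)\sum_\ell\langle\bar Y_{a\ell},A(v_{a\ell})\rangle\leqslant0\qquad\text{for all }\tau\in[0,\tau_{\max}].\tag{2}$$
Such positions exist. If the sum is nonnegative at $0$, take $v_a=0$. If it is nonpositive at $(q-1)\mathbf 1$, take that position. Otherwise the sum vanishes somewhere on the path between the two.

Finally, let
$$\mathbf g(x,y)=x\otimes y\in\mathbb R^{\mathcal I\times\mathcal J},\qquad\mathcal C=\overline{\operatorname{conv}}\{\mathbf x(\mathbf f(y))\otimes y:\ y\in\Delta(\mathcal J)\}.$$
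This set is approachable by Proposition 3.1.

From now on, $\nu$ is large. Put $p=m+(N+4)D\nu$. We suppose that a strategy with $m$ bits guarantees $\varepsilon$ at horizon $T$, where
$$\varepsilon\leqslant q^{-D-9},\qquad p\leqslant q^{D-1},\qquad p^2T\leqslant q^{5D-6},\tag{3}$$
and we derive a contradiction.

### 4.3. Tests

A *test* is a function $z:\mathcal I\times\mathcal J\to\mathbb R$ such that $z(\mathbf x(\mathbf f(y)),y)\leqslant0$ for all $y$ in window $\nu$.

**Lemma 4.3.** *Suppose that Nature draws $Y_{\rm scale}$ independently at each stage, with mean $1/\nu$. Then, for every family $\mathcal Z$ of tests bounded in absolute value by $R$,*
$$\mathbb E\sup_{z\in\mathcal Z}\frac1T\sum_tz(i_t,j_t)\leqslant CqR\varepsilon.$$

*Proof.* Consider $\tilde z=z-16\nu^4R\,(X_{\rm scale}-1/\nu)(Y_{\rm scale}-1/\nu)$. At $\mathbf x(\mathbf f(y))\otimes y$, the subtracted term equals $16\nu^4R(\bar Y_{\rm scale}-1/\nu)^2$. This is nonnegative, and it is at least $R$ outside the window. Hence $\tilde z$, viewed as a linear form, is nonpositive on $\mathcal C$, and
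$$\langle\tilde z,\bar g_T\rangle\leqslant C\nu^4R\,\mathbf d_2(\bar g_T,\mathcal C).$$
The subtracted term does not depend on $z$ and has mean zero along the play. Finally, $\nu^4\leqslant q$. □

We use four kinds of tests.

**Looking.** The indicator of $X_{\rm look}=1$ is a test.

**Tracking.** For $a\leqslant N$ and $\tau\in[0,\tau_{\max}]$, let
$$z_{a,\tau}=\sum_\ell\Big\langle Y_{a\ell},\ q\sum_{\ell'}b^{-\ell'}X_{a\ell\ell'}-\tau X_{a\ell}\Big\rangle.$$
This is a test by (2), and it is bounded by $C$.

**Walls.** For an array of digits $e\in\{0,\dots,q-1\}^{N\times D}$, let
$$G^a_{\ell\ell'}(X)=\langle B(e_{a\ell}),\ qX_{a\ell\ell'}-e_{a\ell'}X_{a\ell}\rangle.$$
A *wall* is one of the following affine functions of $X$, for some array $e$:
$$-G^a_{\ell\ell};\qquad-G^a_{\ell\ell'}-\frac3\theta G^a_{\ell'\ell'}\quad\text{and}\quad-G^a_{\ell'\ell}-\frac{3q}\theta G^a_{\ell'\ell'}\quad(\ell'<\ell);\tag{4}$$
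$$\pm\Big(X_\mu-\mu\big(\tfrac{e_{1D}}q,\dots,\tfrac{e_{ND}}q\big)\Big)-\frac1q\Big(2+\frac{G^a_{DD}+G^{a'}_{DD}}\theta\Big).\tag{5}$$
In (5), $a$ and $a'$ index the variables of $\mu$, with $a=a'$ if there is only one. Each wall involves at most two digits. So there are at most $Cq^2$ walls, each bounded by $Cq^3$.

Every wall is nonpositive at the features of any positions. Indeed, at such features,
$$G^a_{\ell\ell'}=\langle A(v_{a\ell}),B(e_{a\ell})\rangle\,\Delta_{\ell'},\qquad\Delta_{\ell'}=v_{a\ell'}-e_{a\ell'}.$$
By (1), $G^a_{\ell\ell}\geqslant0$ and $|\Delta_D|\leqslant1+G^a_{DD}/\theta$. This handles (5) and the first wall in (4). For the other two, let $\ell'<\ell$.

- If $|\Delta_{\ell'}|<1/3$, the definition of a position gives $\Delta_\ell\Delta_{\ell'}\geqslant0$. Hence $G^a_{\ell\ell'}$ and $G^a_{\ell'\ell}$ are nonnegative.
- Otherwise $G^a_{\ell'\ell'}\geqslant\theta|\Delta_{\ell'}|/3$, whereas $|G^a_{\ell\ell'}|\leqslant|\Delta_{\ell'}|$ and $|G^a_{\ell'\ell}|\leqslant q|\Delta_{\ell'}|$.

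Consequently, a wall multiplied by Nature's hidden bit is a test.

**Slabs.** For $\omega\in[0,1]^N$ and $\kappa\in\{0,\dots,N\}$, expand the polynomial
$$\Big(\frac{\langle\omega,\chi\rangle-1}w-\kappa\Big)^2$$
in $\chi\in\mathbb R^N$, and replace each nonconstant monomial $\mu(\chi)$ by $X_\mu$. Call the resulting affine function $S_{\omega,\kappa}(X)$. Define
$$z_\omega=\mathbb 1_{\{\kappa\neq\varnothing\}}\big(1-4S_{\omega,\kappa}(X)-(-1)^\kappa X_{\rm sign}\big).$$
This is bounded by $Cw^{-2}$.

To check that it is a test, evaluate at a response. Let $F_+$ and $F_-$ be the maxima of $1-4S_{\omega,\kappa}$ over even and odd $\kappa$. Then $F_\pm\leqslant1$. Also $F_++F_-\leqslant0$, because the squared distances from a real number to two distinct integers sum to at least $1/2$. If Nature gives probabilities $r_+$ and $r_-$ to even and odd indices, the value of $z_\omega$ is therefore at most
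$$r_+F_++r_-F_--|r_+-r_-|\leqslant0.$$

### 4.4. The strategy of Nature

Put $K=\min(T,q^{2D-4})$ and $\rho=q^{-D}$. Divide the stages into $K$ consecutive phases, each of length at most $2T/K$. Nature draws $\omega$ and *contexts* $\chi_1,\dots,\chi_K$ independently and uniformly in $[0,1]^N$. She draws $\chi_k$ at the start of phase $k$.

**Digits.** In each phase she holds an array $e$. The first $D-1$ digits of row $e_a$ form its *prefix*, and its last digit in phase $k$ is $\lfloor q\chi_{k,a}\rfloor$. A prefix is *inner* if its first digit is neither $0$ nor $q-1$. The initial prefixes are independent and uniform among inner prefixes. A phase is *active* if all its prefixes are inner. From the first inactive phase on, the array is frozen.

The *center* of a prefix is the mean of $\tau(e_a)$ over a uniform last digit. If two lexicographically consecutive prefixes first differ at digit $\ell$, their centers increase by a gap of at least $b^{-\ell}/2\geqslant qb^{-D}$.

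After an active phase, each row is updated as follows. Let $o$ be $\tau(e_a)$ minus the center of its prefix, so that $|o|\leqslant qb^{-D}/2$. With probability $|o|/\text{gap}$, the prefix moves to its neighbor in the direction of $o$. Otherwise it stays.

**Lemma 4.4.** *Each $\tau(e_a)$ is a martingale with respect to the whole history. Each phase is active with probability at least $1-4N/q$.*

*Proof.* The expected displacement of the center is $o$, and the new last digit is uniform. This gives the martingale property.

Averaged over the last digit, the transition kernel between inner prefixes is symmetric and substochastic. Hence, before exit, each inner prefix has probability at most $2q^{1-D}$ in every phase. Exit is possible from only two prefixes, across a gap of at least $1/(2b)$. From each of them it has probability at most $qb^{1-D}\leqslant q^{2-D}$. A union bound gives $4NKq^{3-2D}\leqslant4N/q$. □

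**Visible actions.** At each stage, the entries of $Y$ are drawn independently. The mean of $Y_{\rm scale}$ is $1/\nu$. The mean of $Y_{a\ell}$ is $\lambda^\ell B(e_{a\ell})$ in active phases and zero in the others.

**The coin.** Define
$$\psi(s)=\sum_{\kappa=0}^N(-1)^\kappa2^{-N}\binom N\kappa(1-4|s-\kappa|)_+,\qquad\phi(\omega,\chi)=\psi\Big(\frac{\langle\omega,\chi\rangle-1}w\Big).$$
In phase $k$, write $\phi=\phi(\omega,\chi_k)$. Let $\Sigma_t$ be the sum of the coins shown in that phase before stage $t$, frozen as soon as $\rho|\Sigma_t|>1/(2p)$. Stage $t$ is *live* if its phase is active and this has not happened.

At a live stage, put
$$\beta_t=\frac{\rho\phi}{1+\rho\phi\Sigma_t}.$$
At other stages, put $\beta_t=0$. With probability $|\beta_t|$, Nature plays the unique index $\kappa$ whose term in $\phi$ is nonzero. Otherwise she plays $\varnothing$. The coin then has mean $\beta_t$, and $\rho|\phi|/2\leqslant|\beta_t|\leqslant2\rho$ at live stages.

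With this choice, the likelihood ratio of the coins shown in an active phase, relative to fair coins, telescopes to
$$1+\rho\phi\Sigma_t,\tag{6}$$
which is affine in $\phi$. Since $\rho\leqslant1/(2p)$, we always have $\rho|\Sigma_t|\leqslant1/p$.

The hidden bits do not affect the law of anything else, so we may choose them separately for each test.

### 4.5. The decision maker follows the contexts

Let $\bar X_t$ be the conditional mean of $i_t$ given what Nature knows before she draws $j_t$. For a stage $t$ in an active phase $k$, set
$$\operatorname{err}_t=\sum_\mu|\bar X_{t,\mu}-\mu(\chi_k)|.$$
In inactive phases, set $\operatorname{err}_t=0$.

**Lemma 4.5.** $\ \frac1T\mathbb E\sum_t\operatorname{err}_t\leqslant C/q$.

*Proof.* Let $\Omega_t$ be the sum of the positive parts of all walls at $\bar X_t$. For a given wall, Nature can set her bit to $1$ exactly when that wall is positive at $\bar X_t$. Applying Lemma 4.3 to each wall and summing gives
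$$\frac1T\mathbb E\sum_t\Omega_t\leqslant Cq^6\varepsilon.\tag{7}$$

Fix $a$, and let $\tau_t$ be the value of $\tau(e_a)$ at stage $t$. The test $z_{a,\tau}$ is affine in $\tau$, and $(\tau_t)$ is a martingale. Therefore
$$\frac1T\mathbb E\sum_tz_{a,\tau_t}(i_t,j_t)=\frac1T\mathbb E\sum_tz_{a,\tau_T}(i_t,j_t)\leqslant Cq\varepsilon.\tag{8}$$

The conditional mean of $z_{a,\tau_t}(i_t,j_t)$ is zero in an inactive phase. In an active phase, it equals $\sum_{\ell,\ell'}\lambda^\ell b^{-\ell'}G^a_{\ell\ell'}(\bar X_t)$, computed with the current array. Our choice of $\lambda$ and $b$ gives
$$\frac3\theta\cdot\frac\lambda{1-\lambda}+\frac{3q}\theta\cdot\frac1{b-1}\leqslant\frac12.$$
The walls (4) then show that this conditional mean is at least
$$\frac12\sum_\ell(\lambda/b)^\ell\,G^a_{\ell\ell}(\bar X_t)_+-D^2\Omega_t.$$
Since $(\lambda/b)^D=576^{-D}q^{-D-2}$, inequalities (7) and (8) yield
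$$\frac1T\mathbb E\sum_{t\text{ active}}G^a_{DD}(\bar X_t)_+\leqslant Cq^{D+8}\varepsilon\leqslant C/q.$$
The lemma follows from the walls (5), inequality (7), and $|e_{aD}/q-\chi_{k,a}|\leqslant1/q$. □

### 4.6. The decision maker cannot guess the sign

**Lemma 4.6.** *We have $\iint|\phi|\geqslant cw$. The integral operator with kernel $\phi$ has norm at most $Cw^{N/2}$ on $L^2([0,1]^N)$.*

The next lemma adapts the moment method of Raz [Raz17], as developed in [GRT18] and, for noisy labels, in [GKLR21].

**Lemma 4.7.** *Let $\phi$ be a kernel with values in $[-1,1]$ and operator norm at most $\alpha$. Under a law $\mathbb P_0$, let $M_k,\chi_k,Z_k$ be random variables such that:*

- *$M_k$ takes at most $H$ values;*
- *$\chi_k$ is uniform and independent of $M_k$;*
- *$|Z_k|\leqslant1/p$ and $\mathbb E_0[Z_k\mid M_k,\chi_k]=0$.*

*Define $L_1=1$ and*
$$L_{k+1}(s,\omega)=\mathbb E_0\big[L_k(M_k,\omega)(1+Z_k\phi(\omega,\chi_k))\ \big|\ M_{k+1}=s\big].$$
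*If $p\geqslant2$, $\Lambda\geqslant1$, $2^p\geqslant H\Lambda^2$ and $4K\alpha^2\Lambda^4\leqslant1$, then for all $k\leqslant K$,*
$$\mathbb E_0\Big|\int L_k(M_k,\omega)\phi(\omega,\chi_k)\,d\omega\Big|\leqslant\alpha\Lambda+6K/\Lambda.$$

We apply it with $\mathbb P_0$ the law of the play in which all coins are fair. Let $M_k$ consist of the decision maker's state and Nature's prefixes at the start of phase $k$. Let $Z_k$ be the final value of $\rho\Sigma_t$ in that phase, or zero if the phase is inactive. By (6), $L_k(\cdot,\omega)$ is the likelihood ratio of $M_k$ given $\omega$, relative to $\mathbb P_0$.

The hypotheses hold with $H=2^mq^{ND}$, $\Lambda=q^{2D}$ and $\alpha=Cq^{-5D}$. For a stage $t$ in phase $k$, the factor (6) cancels the denominator of $\beta_t$. Changing measure therefore gives
$$\big|\mathbb E[\beta_tX_{\rm sign}(i_t)]\big|=\rho\,\Big|\mathbb E_0\Big[\mathbb 1_{\{t\text{ live}\}}X_{\rm sign}(i_t)\int L_k(M_k,\omega)\phi(\omega,\chi_k)\,d\omega\Big]\Big|\leqslant C\rho q^{-4}.\tag{9}$$

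### 4.7. Final bound

Let $U\leqslant T$ be the expected number of coins shown. The looking test gives $U\leqslant Cq\varepsilon T\leqslant q^{-D}T$. By (3),
$$p^2U\leqslant q^{4D-6}.\tag{10}$$

A coin shown at a live stage increases $\Sigma_t^2$ by $1+2\Sigma_t\beta_t\leqslant3$ in conditional mean. So the expected number of active phases in which $\Sigma_t$ is frozen is at most $12p^2\rho^2U$. The expected fraction of stages that are active but not live is then at most
$$24p^2\rho^2U/K\leqslant24q^{-2}.$$
The last inequality uses $p\leqslant q^{D-1}$ if $K=T$, and (10) otherwise.

Whether phase $k$ is active is independent of $(\omega,\chi_k)$. Lemmas 4.4 and 4.6 thus give
$$\frac1T\mathbb E\sum_t|\beta_t|\geqslant c\rho w.$$
For the index $\kappa$ that Nature uses at stage $t$, we have $1-4S_{\omega,\kappa}(\bar X_t)\geqslant\frac34-Cw^{-2}\operatorname{err}_t$. Combining this with Lemma 4.5 and (9),
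$$\frac1T\mathbb E\sum_tz_\omega(i_t,j_t)\geqslant\rho\big(cw-Cw^{-2}q^{-1}-Cq^{-4}\big)\geqslant cq^{-D-1/4}.$$
Lemma 4.3, applied to the family $(z_\omega)_\omega$, bounds the same quantity by $Cqw^{-2}\varepsilon\leqslant Cq^{-D-7}$. Hence (3) is impossible for large $\nu$.

To conclude, choose $D$ such that $\frac{D-1}{D+9}>1-\eta$ and $\frac{5D-6}{D+9}>5-\eta$. Given a small $\varepsilon$, let $q$ be the largest power of two with $\varepsilon\leqslant q^{-D-9}$. Since $p\leqslant Cm\log q$, the inequalities $m\leqslant\varepsilon^{\eta-1}$ and $Tm^2<\varepsilon^{\eta-5}$ together would imply (3). This proves Theorem 4.1. □

## 5. Construction of the strategy

Now let the game be arbitrary and let $\mathcal C$ be an approachable closed convex set. We rescale so that $|\mathbf g(i,j)|\leqslant1/2$. We also intersect $\mathcal C$ with the convex hull of the payoffs, which preserves approachability. Fix $\varepsilon\in(0,1)$.

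### 5.1. Linearization in the flag

For $z$ in the unit ball of $\mathbb R^d$, define
$$h_z(x,f)=\max_{y\in\mathbf f^{-1}(f)}\langle z,\mathbf g(x,y)\rangle-\max_{g\in\mathcal C}\langle z,g\rangle\in[-1,1].$$
This is convex in $x$, concave in $f$, and $1$-Lipschitz in $z$.

Let $n=1+\dim\mathcal F$. In Proposition 3.2, keep only the simplices $\mathcal F^k$ of full dimension, which still cover $\mathcal F$. The affine hull of $\mathcal F$ does not contain $0$, so the barycentric coordinates of $\mathcal F^k$ extend to a linear map $\beta^k:\mathbb R^{\mathcal S\times\mathcal I}\to\mathbb R^n$.

Let $h^k_z(x)\in\mathbb R^n$ list the values of $h_z(x,\cdot)$ at the vertices of $\mathcal F^k$. That function is concave on $\mathcal F$ and affine on $\mathcal F^k$. Hence
$$h_z(x,f)\leqslant\langle\beta^k(f),h^k_z(x)\rangle\qquad\text{for all }f\in\mathcal F,\tag{11}$$
with equality on $\mathcal F^k$.

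By Proposition 3.1, for every probability vector $w\in\mathbb R^n$ there is an $x$ with $\langle w,h_z^k(x)\rangle\leqslant0$ for all $z$. Combine these points with a partition of unity subordinate to a cover by $\ell^1$-balls of radius $\varepsilon$, and extend the result to be constant along rays. By convexity, this gives a continuous map $\mathbf x^k:(0,\infty)^n\to\Delta(\mathcal I)$ such that
$$\langle w,\ h^k_z(\mathbf x^k(w))-\varepsilon\mathbf 1\rangle\leqslant0\qquad\text{for all }w\text{ and }z.\tag{12}$$

At each stage, the strategy will draw a pair $(k_t,x_t)$. As in [KP17], it then draws $i_t$ from $x_t$ mixed with a weight $\varepsilon$ of the uniform distribution, and forms the estimator
$$\hat f_t=\Big(\frac{\mathbb 1_{\{i_t=i\}}}{(1-\varepsilon)x_t^i+\varepsilon/|\mathcal I|}\,\delta_{s_t}\Big)_{i\in\mathcal I}.$$
Put $V=1/\varepsilon$. Given the past, $j_t$ and $(k_t,x_t)$, this estimator has mean $\mathbf f(j_t)$. Its norm and its second moment are both at most $CV$.

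**Lemma 5.1.** *If $T\geqslant2$ and $V\log T\leqslant T$, any such strategy satisfies*
$$\mathbb E\,\mathbf d_2(\bar g_T,\mathcal C)\leqslant\frac1T\,\mathbb E\max_{|z|\leqslant1}\sum_t\langle\beta^{k_t}(\hat f_t),h_z^{k_t}(x_t)\rangle+C\varepsilon+C\sqrt{\frac{V\log T}T}.$$

### 5.2. A machine for a small cell of flags

Let $Q=[-\delta,\delta]^n$ and let $\mathbf x:Q\to\Delta(\mathcal I)$ be continuous. Call $u:\Delta(\mathcal I)\to\mathbb R^n$ *admissible* if its components are convex, $|u|\leqslant1$, and
$$\langle\mathbf 1+\xi,u(\mathbf x(\xi))\rangle\leqslant0\qquad\text{for all }\xi\in Q.$$
A *machine* repeatedly displays a point $x_t\in\Delta(\mathcal I)$ and a *price* $p_t\in\mathbb R^n$, and then receives an input $v_t\in\mathbb R^n$.

**Proposition 5.2.** *There are constants $\Theta\geqslant2$ and $\delta_0>0$, depending only on $n$ and $|\mathcal I|$, with the following property. Let $\delta\leqslant\delta_0$ and $W\geqslant1$, and let $L$ be the least integer with $\delta^{L/2}\leqslant\varepsilon$. There is a deterministic machine with $O(L\log(W/(\varepsilon\delta)))$ bits such that, for every finite sequence of inputs with $|v_t|\leqslant W$:*

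*(i) $\langle\mathbf 1+\xi,p_t\rangle\leqslant C\varepsilon$ for all $\xi\in[-\delta/4,\delta/4]^n$;*

*(ii) for every admissible $u$,*
$$\sum_t\langle v_t,u(x_t)-p_t\rangle\leqslant C\Theta^LW+\sum_t\Big(\frac{|v_t|^2}W+\varepsilon\Big).$$

Convexity bounds each component of $u$ from below, and admissibility bounds a positive combination of the components from above. Together, they control $u$ through its values at a few points, with a relative error of order $\delta$. The machine repeats this at finer and finer scales.

**Levels.** Put
$$r_\ell=\delta^{\ell/2},\qquad\rho_\ell=\delta^{1/4}r_\ell,\qquad W_\ell=\Theta^{L-\ell}W.$$
The machine holds a stack of levels, numbered from $0$ to at most $L$. Level $\ell$ has a nonempty compact set $Q_\ell\subset Q$ and the following *anchors*:

- points $x_e=\mathbf x(\xi_e)$, $1\leqslant e\leqslant M$, with $\xi_e\in Q_\ell$, which span a simplex of maximal volume in the affine hull of $\mathbf x(Q_\ell)$;
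- their centroid $x_0$.

Here $M\leqslant|\mathcal I|$. By maximality, the barycentric coordinates $\lambda_e$ of this simplex lie in $[-1,1]$ on $\operatorname{conv}\mathbf x(Q_\ell)$. This is the barycentric spanner of [AK08].

For a tuple $\alpha=(\alpha_0,\dots,\alpha_M)$ of vectors in $\mathbb R^n$, and for $\xi\in Q_\ell$, define
$$P[\alpha](x)=M\alpha_0-\sum_{e=1}^M(1-\lambda_e(x))\alpha_e,\qquad E_\xi[\alpha]=-2\langle\mathbf 1+\xi,P[\alpha](\mathbf x(\xi))\rangle.$$
Both are linear in $\alpha$, and $P[\alpha]$ is affine in $x$. If $\alpha$ lists the values of an affine map at the anchors, then $P[\alpha]$ equals that map on the affine hull.

The level also has a tuple $a$ of current prices and a tuple $b$ of base prices, with one price per anchor. Write $P_\ell=P[a]$. Call a price $p$ *good* if
$$\langle\mathbf 1,p\rangle+\tfrac\delta4\|p\|_1\leqslant0.$$

To *push* a tuple $G$ onto level $\ell$, project $a+G/W_\ell$ onto the convex set
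$$\{\alpha:\ \langle\mathbf 1+\xi_e,\alpha_e\rangle\leqslant0\text{ for }1\leqslant e\leqslant M\}.$$
At level $0$, add the constraints $|\alpha_e|\leqslant1$ for all $e$. Then round each coordinate down to a multiple of $\zeta=c\rho_L^2/W_0$, where $c$ is small. The result is the new $a$. Rounding down preserves the linear constraints.

**Operations.** Initially there is only level $0$, with $Q_0=Q$ and $a=b=0$. The machine repeatedly applies to its last level $\ell$ the first of these rules whose condition holds.

1. *Close.* Suppose $\ell\geqslant1$ and $\Delta=a-b$ satisfies $|\Delta|>\rho_\ell$. Delete the level and push onto level $\ell-1$ the tuple $G$ defined by
$$\langle G,\alpha\rangle=W_\ell\sum_e\big(\langle\Delta_e,P[\alpha](x_e)\rangle+\|\Delta_e\|_1E_e[\alpha]\big).\tag{13}$$
The sum runs over the anchors of the deleted level, while $P$ and $E_\xi$ are those of level $\ell-1$. Here $E_e=E_{\xi_e}$ for $e\geqslant1$, and $E_0$ is the average of these forms.

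2. *Display.* If some anchor has a good price, display that anchor and its price. Failing that, if $\ell=L$, display any anchor and its price. On input $v$, push the tuple equal to $v$ at this anchor and zero elsewhere.

3. *Open.* Otherwise, look for $\xi\in Q_\ell$ such that $p=P_\ell(\mathbf x(\xi))$ satisfies
$$|p|\geqslant r_{\ell+1}\qquad\text{and}\qquad\langle\xi,p\rangle\geqslant\tfrac\delta2\|p\|_1.\tag{14}$$
If there is one, set $Q_{\ell+1}=\{\xi\}$ and call the new level *terminal*. If there is none, set
$$Q_{\ell+1}=\{\xi\in Q_\ell:\ |P_\ell(\mathbf x(\xi))|\leqslant r_{\ell+1}\}.$$
In both cases, let $a=b$ list the values of $P_\ell$ at the new anchors, and push $0$ onto the new level.

All choices follow a fixed rule. The prices of a level do not change while a later level exists. The sets, anchors and base prices can therefore be recomputed from the current prices, which are all that the machine stores. Appendix A.5 shows that the machine is well defined and proves Proposition 5.2.

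### 5.3. The strategy for the initial game

Let $\delta=1/\log T$ and $W=V\varepsilon^{-3}$. A *cell* is a pair $(k,w)$, where each coordinate of $w\in[\varepsilon,2]^n$ has the form $\varepsilon(1+\delta/4)^l$ for an integer $l$. Each cell has its own machine, built on the map $\xi\mapsto\mathbf x^k(w\odot(\mathbf 1+\xi))$. Put
$$\mathbf v^{k,w}(f)=\frac{\beta^k(f)+\varepsilon\mathbf 1}w.$$

For each $f\in\mathcal F$, some cell satisfies $\mathbf v^{k,w}(f)\in\mathbf 1+[0,\delta/4]^n$. Let $p^{k,w}$ be the displayed prices. By Proposition 5.2(i) and the minimax theorem, there is a distribution $\pi$ on cells such that
$$\sum_{k,w}\pi(k,w)\langle\mathbf v^{k,w}(f),p^{k,w}\rangle\leqslant C\varepsilon\qquad\text{for all }f\in\mathcal F.\tag{15}$$

At stage $t$, the strategy:

- draws a cell $(k_t,w_t)$ from such a distribution;
- lets $x_t$ be the point displayed by that cell's machine;
- draws $i_t$ and computes $\hat f_t$ as in Section 5.1;
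- gives that machine the input $v_t=\mathbf v^{k_t,w_t}(\hat f_t)$.

For small $\varepsilon$, we have $|v_t|\leqslant CV/\varepsilon\leqslant W$, as the machine requires.

## 6. Main result

**Theorem 6.1.** *For every finite game, there is a constant $C$ such that the following holds for every approachable closed convex set $\mathcal C$ and every $T\geqslant C$. The strategy of Section 5.3 with $\varepsilon=T^{-1/5}$ uses at most $(\log T)^C$ bits and guarantees*
$$\mathbb E\,\mathbf d_2(\bar g_T,\mathcal C)\leqslant T^{-1/5+C/\log\log T}.$$

*Conversely, for every $\eta>0$, there are a finite game and an approachable compact convex set for which strategies with $T^{o(1)}$ bits fail to guarantee $T^{-1/5-\eta}$ at every sufficiently large horizon $T$.*

*Proof.* By (12), for each $z$ the function
$$u_z=\frac{w\odot(h^k_z-\varepsilon\mathbf 1)}{4\sqrt n}$$
is admissible for the machine of cell $(k,w)$. When this cell is drawn,
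$$\langle\beta^k(\hat f_t),h^k_z(x_t)\rangle\leqslant4\sqrt n\,\langle v_t,u_z(x_t)\rangle+\varepsilon\langle\beta^k(\hat f_t),\mathbf 1\rangle+2n\varepsilon.$$
The middle term does not depend on $z$ and has mean $\varepsilon$.

There are $O(\log^{2n}T)$ cells. Apply Proposition 5.2(ii) to each of them; it holds on every path and for all $z$ at once. We have $\mathbb E\langle v_t,p_t\rangle\leqslant C\varepsilon$ by (15), and
$$\mathbb E|v_t|^2/W\leqslant CV\varepsilon^{-2}/W=C\varepsilon.$$
Lemma 5.1 then gives
$$\mathbb E\,\mathbf d_2(\bar g_T,\mathcal C)\leqslant C\Big(\varepsilon+\frac{V\,\Theta^L\log^{2n}T}{\varepsilon^3T}+\sqrt{\frac{V\log T}T}\Big).\tag{16}$$
With $V=1/\varepsilon=T^{1/5}$, we have $V/(\varepsilon^3T)=\varepsilon$. Moreover, $L=O(\log T/\log\log T)$. This proves the rate. Each machine uses $O(\log^2T)$ bits, so the total is $O(\log^{2n+2}T)$.

For the converse, take $\varepsilon=T^{-1/5-\eta}$ and apply Theorem 4.1 with a parameter $\eta'\in(0,1)$ such that $(5-\eta')(1/5+\eta)>1$. If $m=T^{o(1)}$, then $m\leqslant\varepsilon^{\eta'-1}$ and $Tm^2<\varepsilon^{\eta'-5}$ for all large $T$. □

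## 7. Outcome-dependent signals

**Theorem 7.1.** *Within the class of games with outcome-dependent signals, Theorem 4.1 holds with $\varepsilon^{\eta-4}$ in place of $\varepsilon^{\eta-5}$, and both parts of Theorem 6.1 hold with $1/4$ in place of $1/5$, for the modified strategy below.*

*Proof.* For the upper bound, draw $i_t$ directly from $x_t$ and use $\hat f_t=(\delta_{s_t})_{i\in\mathcal I}$. This estimator is unbiased and bounded, so Lemma 5.1 and (16) hold with $V=1$. Take $\varepsilon=T^{-1/4}$.

For the lower bound, modify the game of Section 4.2 so that the coin is always shown. Signals are then outcome-dependent. The last condition in (3) was used only to obtain (10). Replace it by $p^2T\leqslant q^{4D-6}$, which gives (10) because $U=T$. The rest of the proof is unchanged, with $D$ chosen so that $\frac{D-1}{D+9}>1-\eta$ and $\frac{4D-6}{D+9}>4-\eta$. □

## 8. Discussion

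### 8.1. Unrestricted memory

The following short argument confirms that memory is what causes the slower rates.

**Proposition 8.1.** *With unrestricted memory, every approachable closed convex set admits the guarantee $C(\log T/T)^{1/3}$ at large horizons $T$. With outcome-dependent signals, it admits $C(\log T/T)^{1/2}$.*

*Proof.* Run exponential weights on a $1/T$-net of the unit ball, with gains $\langle\beta^{k_t}(\hat f_t),h^{k_t}_z(x_t)\rangle$ and learning rate $c\varepsilon/V$.

Responses to a finite grid of flags give a finite set of pairs $(k,x)$ with the following property. For each $f\in\mathcal F$, one of these pairs satisfies $\langle\beta^k(f),h^k_z(x)\rangle\leqslant\varepsilon$ for all $z$. By the minimax theorem, $(k_t,x_t)$ can be drawn so that the weighted gain has mean at most $\varepsilon$ against every flag.

The usual second-order bound for exponential weights then bounds the expected maximum in Lemma 5.1 by $C(\varepsilon T+V\varepsilon^{-1}\log T)$. Optimize $\varepsilon$, with $V=1/\varepsilon$ or $V=1$. □

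In the games of Theorems 4.1 and 7.1, reaching these rates requires $T^{1/3-O(\eta)}$ and $T^{1/2-O(\eta)}$ bits respectively.

### 8.2. Comparison with [KP17]

The strategy of [KP17] reduces the problem to a full-information game of fixed dimension. Our lower bounds show that no reduction whose state is a fixed-dimensional vector of logarithmic precision can retain its rates for all convex sets. They also rule out any state of subpolynomial size. The exponent $1/5$ of [MPS14], which [KP17] improved for polytopes, turns out to be optimal for small-memory strategies and general convex sets.

### 8.3. Scope

The exponents are worst cases over games. The game in the lower bound depends on $\eta$, though not on $T$, and Nature uses her observation of past signals.

The upper bound controls the memory kept between stages. We make no claim about the time needed to compute a transition. We also do not know whether the dependence on $m^2$ in Theorem 4.1 is tight for intermediate amounts of memory.

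## Appendix A. Proofs of technical lemmas

### A.1. Proof of Lemma 4.2

The construction reuses dimensions across scales by keeping each new increment orthogonal to a bounded number of earlier vectors. This device is familiar from snowflake embeddings; see [Tao21].

Let $r=2^{-1/(3D)}$, and choose an integer $R$ with $4r^R\leqslant(1-r)^2/2$. Identify $0,\dots,q-1$ with the leaves of a binary tree of depth $\nu$, in order. Write $|s|$ for the depth of a node $s$. We work in a complex space of dimension $2^{2R+2}$, with Hermitian product $(\cdot,\cdot)$ linear in its first argument.

Set $\Gamma(\text{root})=0$ and visit the internal nodes in breadth-first order. At node $s$, choose a unit vector $u_s$ orthogonal to $\Gamma(s)$ and to all earlier $u_{s'}$ with $s'$ at tree distance at most $2R$. The dimension is large enough for this. Put
$$\Gamma(s0)=\Gamma(s)+r^{|s|}u_s,\qquad\Gamma(s1)=\Gamma(s)+\mathrm i\,r^{|s|}u_s.$$

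Let $e<e'$ be leaves with last common ancestor $s$. Write $\Gamma(e)=\Gamma(s)+U$ and $\Gamma(e')=\Gamma(s)+U'$. Then
$$\operatorname{Im}(\Gamma(e'),\Gamma(e))=\operatorname{Im}(U',U)+\operatorname{Im}(U',\Gamma(s))+\operatorname{Im}(\Gamma(s),U).$$

In the first term, the two increments at $s$ contribute $r^{2|s|}$. Any other nonzero contribution involves two nodes at distance more than $2R$, so one of them has depth above $|s|+R$. These contributions total at most $2r^{2|s|+R}/(1-r)^2$.

For a descendant $s'$ of $s$, orthogonality to $\Gamma(s')$ gives
$$(u_{s'},\Gamma(s))=-(u_{s'},\Gamma(s')-\Gamma(s)).$$
This vanishes unless $|s'|>|s|+2R$, and its modulus is at most $r^{|s|}/(1-r)$. Each of the last two terms is therefore at most $r^{2|s|+R}/(1-r)^2$ in absolute value.

It follows that
$$\operatorname{Im}(\Gamma(e'),\Gamma(e))\geqslant r^{2|s|}/2\geqslant q^{-2/(3D)}/2.$$
The left side is antisymmetric in $(e,e')$. Take $A(e)=(1-r)\Gamma(e)$ and $B(e)=\mathrm iA(e)$, viewed as real vectors. The margin $(1-r)^2q^{-2/(3D)}/2$ exceeds $\theta$ for large $q$. □

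### A.2. Proof of Lemma 4.6

The density of $\langle\omega,\chi\rangle$ is the $N$-fold convolution of $s\mapsto-\log s$ on $(0,1)$. It is continuous and positive at $1$, which gives the first claim.

For the second claim we use a Fourier argument, related to the one for half-spaces in [HHL20]. The function $\psi$ is a multiple of an $N$-th finite difference of a tent function, so $|\hat\psi(s)|\leqslant C\min(|s|^N,s^{-2})$. By Plancherel's theorem, the kernel $e^{\mathrm is\langle\omega,\chi\rangle/w}$ has operator norm at most $(2\pi w/|s|)^{N/2}$. Fourier inversion bounds the norm of $\phi$ by
$$Cw^{N/2}\int_{\mathbb R}\min(|s|^N,s^{-2})\,|s|^{-N/2}\,ds\leqslant Cw^{N/2}.\qquad\square$$

### A.3. Proof of Lemma 4.7

We truncate the likelihood ratios. Let $l_1=1$. Obtain $l'_{k+1}$ from $l_k$ by the recursion that defines $L_{k+1}$, and set $l_{k+1}=\min(l'_{k+1},\Lambda)$. Then $0\leqslant l_k\leqslant L_k$ and $l'_k\leqslant2\Lambda$.

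Fix a function $\varphi:[0,1]^N\to[0,2\Lambda]$. Put
$$R_k=1+\int l_k(M_k,\cdot)\varphi,\qquad R'_k=1+\int l'_k(M_k,\cdot)\varphi,\qquad J_k=\int l_k(M_k,\cdot)\,\varphi\,\phi(\cdot,\chi_k).$$
We have $|J_k|\leqslant R_k$ and $\mathbb E_0[J_k^2\mid M_k]\leqslant4\alpha^2\Lambda^4\leqslant1/K$. Also,
$$R'_{k+1}=\mathbb E_0[R_k+Z_kJ_k\mid M_{k+1}].$$
Since $(1+s/p)^p\leqslant1+s+s^2$ for $|s|\leqslant1$, Jensen's inequality gives
$$\mathbb E_0(R'_{k+1})^p\leqslant\mathbb E_0\big[R_k^p+pR_k^{p-1}Z_kJ_k+R_k^{p-2}J_k^2\big]\leqslant(1+1/K)\,\mathbb E_0R_k^p.$$
Here the middle term has mean zero, and we used $R_k\geqslant1$. As $R_k\leqslant R'_k$, induction yields
$$\mathbb E_0(R'_k)^p\leqslant3\Big(1+\int\varphi\Big)^p\qquad(2\leqslant k\leqslant K).$$

Let $s$ be a value of $M_k$ with probability at least $3\cdot2^{-p}$. Taking $\varphi=l'_k(s,\cdot)$ gives $\int\varphi^2\leqslant1+2\int\varphi$. The mass removed by truncation at $s$ is at most $\int\varphi^2/\Lambda$. Since $\mathbb E_0\int l'_k(M_k,\cdot)\leqslant1$, these values lose at most $3/\Lambda$ in expectation.

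The remaining values have total probability at most $3/\Lambda^2$, and each loses at most $\Lambda$. The recursion itself preserves expected mass. Hence
$$\mathbb E_0\int(L_k-l_k)(M_k,\cdot)\leqslant6K/\Lambda.$$
Finally, the operator bound gives $\mathbb E_0|\int l_k(M_k,\cdot)\phi(\cdot,\chi_k)|\leqslant\alpha\Lambda$. □

### A.4. Proof of Lemma 5.1

By orthogonality of martingale differences, the expected distance from $\bar g_T$ to $\frac1T\sum_t\mathbf g(x_t,j_t)$ is at most $\varepsilon+T^{-1/2}$. The support-function formula for the distance and (11) give
$$\mathbf d_2\Big(\frac1T\sum_t\mathbf g(x_t,j_t),\mathcal C\Big)\leqslant\max_{|z|\leqslant1}\frac1T\sum_t\langle\beta^{k_t}(\mathbf f(j_t)),h^{k_t}_z(x_t)\rangle.$$

For fixed $z$, replacing $\mathbf f(j_t)$ by $\hat f_t$ changes the sum by a martingale. Its increments and conditional variances are at most $CV$, and it is $CVT$-Lipschitz in $z$. Apply Bernstein's inequality for martingales on a $1/T$-net with at most $(3T)^d$ points. The expected supremum of its absolute value is at most $C(\sqrt{VT\log T}+V\log T)$. □

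### A.5. Proof of Proposition 5.2

Unless stated otherwise, constants here do not depend on $\Theta$ or $\delta$. We take $\Theta$ large and $\delta_0$ small.

**Step 1: displayed prices.** Consider a level to which Close does not apply.

Suppose it is terminal, with $\xi$ and $p$ as in (14). Then $|a_1-p|\leqslant\delta^{1/4}|p|$ and $\langle\mathbf 1+\xi,a_1\rangle\leqslant0$. Hence
$$\langle\mathbf 1,a_1\rangle\leqslant-\tfrac\delta2\|p\|_1+\delta\|a_1-p\|_1\leqslant-\tfrac\delta4\|a_1\|_1.$$
So $a_1$ is good, and Open is never applied to a terminal level.

If level $\ell$ is not terminal, its base prices have norm at most $r_\ell$, and its current prices have norm at most $2r_\ell$. Every displayed price is therefore either good or of norm at most $2\varepsilon$. This proves (i).

**Step 2: new levels are nonempty.** We use a fixed point, as in deterministic calibration [KF08]. Suppose that Open is applied at level $\ell$ and finds no solution of (14). By Step 1, no level in the stack is terminal, so (14) has no solution at any level $j\leqslant\ell$.

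For $j\geqslant1$, the difference $P_j-P_{j-1}=P[a-b]$ has norm at most $C\rho_j$ on $\mathbf x(Q_j)$. Extend $(P_j-P_{j-1})\circ\mathbf x$ continuously from $Q_j$ to $Q$ with a bound of the same form. Let $F$ be the sum of these extensions and $P_0\circ\mathbf x$.

By Brouwer's theorem, the map sending $\xi$ to the projection of $\xi+F(\xi)$ onto $Q$ has a fixed point $\xi^*$. It satisfies $\langle\xi^*,F(\xi^*)\rangle=\delta\|F(\xi^*)\|_1$.

Let $j\leqslant\ell$ be maximal with $\xi^*\in Q_j$, and let $p=P_j(\mathbf x(\xi^*))$. Then
$$|F(\xi^*)-p|\leqslant C\delta^{1/4}r_{j+1}.$$
If $|p|>r_{j+1}$, then $\xi^*$ solves (14) at level $j$, a contradiction. Thus $\xi^*\in Q_{j+1}$, which forces $j=\ell$ and shows that $Q_{\ell+1}$ is nonempty.

**Step 3: interpolation.** Consider a level $\ell$ that has a successor. Let $u$ be admissible, and identify it with its values at the anchors. For $x\in\operatorname{conv}\mathbf x(Q_\ell)$,
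$$x+\sum_{e\geqslant1}(1-\lambda_e(x))x_e=Mx_0.$$
The weights on the left are nonnegative and sum to $M$. By convexity, $u(x)\geqslant P[u](x)$ coordinatewise. At $x=\mathbf x(\xi)$, admissibility also gives
$$(1-\delta)\|u(x)-P[u](x)\|_1\leqslant-\langle\mathbf 1+\xi,P[u](x)\rangle.$$
Consequently, at every anchor $x'_e$ of the successor,
$$0\leqslant u(x'_e)-P[u](x'_e)\leqslant E_e[u]\,\mathbf 1.\tag{17}$$
For the centroid, the upper bound follows by convexity from those at the vertices.

At the current prices, this error is small. The price $a_0$ is not good, so $-\langle\mathbf 1,a_0\rangle\leqslant C\delta r_\ell$. The linear constraints give $\langle\mathbf 1,a_e\rangle\leqslant C\delta r_\ell$ for $e\geqslant1$. Since $0\leqslant1-\lambda_e\leqslant2$ and $|P_\ell|\leqslant Cr_\ell$ on $\mathbf x(Q_\ell)$, we obtain
$$E_e[a]\leqslant C\delta r_\ell=C\delta^{1/4}\rho_{\ell+1}.\tag{18}$$

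**Step 4: the potential.** Fix an admissible $u$. Give level $\ell$ the potential
$$\frac{W_\ell}2\big(|b-u|^2-|a-u|^2\big)=W_\ell\Big(\langle a-b,u-b\rangle-\frac12|a-b|^2\Big),$$
and let $\Phi$ be the sum over the stack. Initially $\Phi=0$. Base prices are bounded, so $\Phi\leqslant CW_0$ at all times.

Ignore rounding for now. The tuple $u$ belongs to each set onto which we project. Pushing $G$ therefore increases $\Phi$ by at least
$$\langle G,u-a\rangle-\frac{|G|^2}{2W_\ell}.\tag{19}$$
In particular, Open does not decrease $\Phi$, and an input increases it by at least $\langle v_t,u(x_t)-p_t\rangle-|v_t|^2/W$.

Now close level $\ell+1$, with base prices $b'$ and deviation $\Delta$. Let $u'$ list the values of $u$ at its anchors. From (13), (17) and (18),
$$\langle G,u-a\rangle\geqslant W_{\ell+1}\big(\langle\Delta,u'-b'\rangle-C\delta^{1/4}|\Delta|^2\big),\qquad|G|\leqslant CW_{\ell+1}|\Delta|.$$
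Subtract the potential of the deleted level from (19). The net increase of $\Phi$ is at least
$$W_{\ell+1}|\Delta|^2\Big(\frac12-C\delta^{1/4}-\frac C\Theta\Big)\geqslant\frac{\rho_L^2}4.\tag{20}$$

**Step 5: rounding and termination.** All prices remain bounded by a constant. This is clear at level $0$. At a later level, $|a-b|$ is at most $C$ after opening and at most $3$ after an input. After a successor with deviation $\Delta$ is closed, it is at most $2+C|\Delta|/\Theta\leqslant2+|\Delta|/2$. The bound follows by induction.

Each rounding thus lowers $\Phi$ by at most $CW_0\zeta\leqslant\rho_L^2/16\leqslant\varepsilon$. By (20), each Close pays for its own rounding and for that of the corresponding Open, with a surplus of $\rho_L^2/8$. The function $u=0$ is admissible and $\Phi$ is bounded above, so only finitely many operations occur between two inputs.

The unpaid roundings are one per input and at most $L$ others. Summing the increments of $\Phi$ proves (ii). Finally, the state consists of $O(L)$ bounded multiples of $\zeta$, which gives the memory bound. □
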